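# Exponentially Slow Agreement on Bounded-Degree Trees in the Presence of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long noisy agents need to agree. Each agent repeatedly takes the sign of its neighborhood average plus a noise that is uniform on $[-\eta,\eta]$. Liu *et al.* proved that agreement is reached on every finite connected graph when $1-2/D<\eta\le1$, where $D$ is the largest neighborhood size. We show that this guarantee cannot be strengthened to fast agreement, even on trees. For every sufficiently large $D$ we construct one family of caterpillars with $N$ nodes on which, for all $\eta\in(1-2/D,1)$, the expected agreement time from a two-block initial state is at least $\frac18e^{(1-\eta)N/(4D)}$. For fixed $D$ and $\eta\in[1-1/D,1)$, no connected graph with neighborhood sizes at most $D$ is slower, up to a factor $O(N^2)$ and the constant in the exponent. The cause is a ratchet: although the edges are undirected and unweighted, the boundary between the two values drifts in a fixed direction. For the same large $D$ and $\eta\in(1-2/D,1)$, we also give a caterpillar on which a leader prevails in linear expected time from one end but may need exponential time from the other.

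## I. Introduction

A system can be certain to reach agreement and still take too long for the agreement to be observed. Such delays are usually attributed to well-connected communities that defend opposite values. A long, thin tree appears to offer no such obstacle, since the two values can meet along a single edge that moves freely.

Liu, Yadav, Sehgal, Olson, Liu and Elia [1] introduced the model studied here. They proved almost sure agreement for $1-2/D<\eta\le1$ and its failure for $\eta>1$. They gave no bound on the agreement time and left the case of a leader for future research. At $\eta=1$ their rule is a synchronous voter model, for which Hassin and Peleg [2] proved polynomial agreement time. For $\eta<1$ the rule favors the local majority.

Berger, Kenyon, Mossel and Peres [3] bounded the relaxation time of Ising Glauber dynamics in terms of the cutwidth of the graph. At any fixed temperature their bound is polynomial on bounded-degree trees. Montanari and Saberi [4] found that noisy best response converges quickly on low-dimensional graphs and slowly on highly connected ones. Mossel [5] recently obtained polynomial agreement times for all nonconstant monotone sampling rules on the complete graph. Exponential lower bounds were proved by Shimizu and Shiraga [6] for majority polling on stochastic block models, and by Cooper, Dyer, Frieze and Rivera [7] for discordant voting on graphs of unbounded degree.

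Moving domain walls are a classical source of memory outside equilibrium. Toom [8] obtained them from a directed rule, and Stahl, Lake and Khemani [9] from reciprocal couplings with two temperatures or periodic driving. Lammers and Toninelli [10] constructed nonreversible stationary states on trees using orientations or unequal couplings. Chowdhury [11] used unequal edge weights to protect domains in an invasion process. For deterministic majority, E. Berger [12] constructed graphs controlled by a bounded set of nodes.

In this paper, we show that the shape of an unweighted, undirected tree is enough to drive a domain wall, with the same rule and noise level at every node. The tree is a caterpillar, that is, a path with leaves attached, and its degrees repeat with period three. For large $D$, joining two copies back to back traps the wall for an exponential time at every $\eta\in(1-2/D,1)$. These trees have bounded degree and bounded cutwidth, so the bound of [3] has no analogue for the rule of [1]. We know of no earlier superpolynomial lower bound for a monotone, sign-symmetric majority rule on such trees in a regime where agreement is certain.

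The main difficulty is that a wall can split into many, while its drift vanishes as $\eta\to1$. We control the splitting with polynomial test functions, in the spirit of the work of Cox and Durrett [13] on voter interfaces, and with a discrete form of the classical Caccioppoli energy inequality.

*Organization:* Section II defines the models. Section III proves the lower bound, a matching upper bound, and the results on leaders. Section IV lists what remains open. The Appendix contains the estimates on splitting.

## II. Models on the graphs

### A. System on a graph

Let $N_i$ consist of node $i$ and its neighbors, and let $d_i=|N_i|\le D$. The values $x_i\in\{\pm1\}$ are updated simultaneously by
$$x_i(t+1)=\operatorname{sign}\Big[\frac1{d_i}\sum_{j\in N_i}x_j(t)+\xi_i(t)\Big],$$
where the $\xi_i(t)$ are independent and uniform on $[-\eta,\eta]$. The *agreement time* $\tau$ is the first time at which all values are equal. We work with $y_i=(1+x_i)/2\in\{0,1\}$. Two systems driven by the same noise preserve the coordinatewise order.

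For $1-2/D<\eta\le1$, put
$$\delta=\frac1\eta-1,\qquad q_i=\frac{1+\delta}{d_i}-\frac\delta2,\qquad q=\frac{1+\delta}{D}-\frac\delta2\in\Big(0,\frac1D\Big].$$
A neighbor of $i$ *dissents* if its value differs from $y_i$. A node with no dissenter keeps its value. A node with $k\ge1$ dissenters flips with probability
$$\frac{(1+\delta)k}{d_i}-\frac\delta2\in[q_i,1-q_i].\tag{1}$$
In particular, a dissenting leaf flips with probability $1/2$. For a function $X$ of the state, write $\mathcal LX=\mathbf E[X(y(t+1))-X(y(t))\mid y(t)]$.

### B. Model with a caterpillar

Let $\Lambda=\log_2D$ and $m=\lceil\Lambda^2\rceil$. Take a path, the *spine*, with nodes $j\in\mathbb Z$. Attach $d_j-3$ leaves to node $j$, where
$$d_j=D,\ m,\ 3\qquad\text{for}\qquad j\equiv0,\ 1,\ 2\pmod 3 .$$
Spine nodes of the first two types are the *large* and *small hubs*. *Star* $j$ consists of node $j$ and its leaves.

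Let $T_n$ be the tree formed by stars $0,\dots,3n$. Let $W_n$ consist of two copies of $T_n$ and an edge joining their nodes $0$. We allow $n=\infty$. For large $D$ and finite $n\ge2$, the caterpillar $W_n$ has largest neighborhood size $D$ and $N\le4Dn$ nodes. Its *split state* is $+1$ on one copy and $-1$ on the other.

### C. Model with pinned ends

The *pinned chain of length* $n\ge1$ lives on the caterpillar with spine $\mathbb Z$. Stars $j\le0$ are held at $1$, stars $j\ge3n$ are held at $0$, and the remaining *free* stars follow the update rule. This is a finite Markov chain. Let $\mathbf o$ be its state in which all free nodes are $0$.

## III. Main results and proofs

### A. Model without a leader

**Proposition 1.** *There is an absolute constant $D_0$ such that the following holds for every $D\ge D_0$. Start the system on $W_n$, $2\le n<\infty$, from the split state.*

*i) If $1-2/D<\eta<1$, then $\Pr[\tau\le t]\le4te^{-(1-\eta)n}$ for all $t$, and*
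$$\mathbf E\tau\ge\frac18\exp\frac{(1-\eta)N}{4D}.$$

*ii) If $0<\eta\le1-2/D$, then $\tau=\infty$ almost surely.*

*iii) If $1-2/D<\eta<1$, the system on $W_\infty$ has a stationary law under which, with finitely many exceptions, the nodes of one half are $+1$ and those of the other half are $-1$.*

**Remark 1.** The idea of the construction is as follows. After a large hub flips, its leaves need about $\Lambda$ steps to settle. During that time a dissenting spine neighbor adds $q+\delta/2$ to the flip probability, instead of $q$. The left neighbor of the hub changes value many times in $\Lambda$ steps, while the right neighbor rarely changes at all. The extra pushes therefore do not cancel, and the wall drifts toward node $0$, whichever value lies on its left.

We first set up notation for the pinned chain, in any stationary law, with $1-2/D<\eta<1$. The letters $c,C$ and the symbol $O(\cdot)$ denote absolute constants. The symbol $o(\cdot)$ refers to $D\to\infty$, uniformly in $n$ and $\eta$. We take $D$ large throughout. Then $\delta\le3/D$, and $q_j$ lies in $[1/(2m),1/m]$ at small hubs and in $[1/4,1/3]$ when $d_j=3$.

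For a spine node $j$, let $a_j$ and $l_j$ count its dissenting spine neighbors and dissenting leaves. Put $\rho_j=l_j/d_j$ and $\sigma_j=1-2y_j$, and let $\pi_j$ be its flip probability. For free $j$, (1) reads
$$\pi_j=(1+\delta)\rho_j+\gamma_j,\qquad \gamma_j=q_ja_j+\frac\delta2\big[1(a_j=2)-1(a_j=0,\,l_j>0)\big].$$
For pinned $j$ we have $\pi_j=0$ and set $\gamma_j=0$. Define
$$s_j=y_j+\frac{2(1+\delta)}{d_j}\sum_{v\text{ leaf of }j}y_v\in[0,3],\qquad z_j=\frac{s_j}{q_j}.$$
The drift of the leaves cancels the term $(1+\delta)\rho_j$, so $\mathcal Ls_j=\sigma_j\gamma_j$. Since $\sigma_ja_j=\Delta y_j:=y_{j-1}-2y_j+y_{j+1}$, we obtain the exact identity
$$\mathcal Lz_j=\Delta y_j-\delta r_j+b_j,\qquad r_j=\frac{\sigma_j}{2q_j}\big[1(a_j=0,\,l_j>0)-1(a_j=2)\big].\tag{2}$$
Here $b_j=0$ except at the two pinned end hubs, where $b_j=-\Delta y_j$.

Let $\theta=c_0\delta\Lambda$, where the constant $c_0\in(0,1]$ is chosen in the proof of Lemma 4. The estimates preceding that choice are uniform in $c_0$. For a local expression $X$, let $X^{(i)}$ be $X$ with all spine indices increased by $3i$, and put
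$$\langle X\rangle=\sum_{i\in\mathbb Z}e^{\theta i}\,\mathbf EX^{(i)}.$$
Thus, inside brackets and in the relations used to estimate them, *indices are offsets from a variable large hub*. Shifting all offsets by $3k$ multiplies a bracket by $e^{-\theta k}$, and $e^\theta=1+o(1)$. Stationarity gives $\langle\mathcal LX\rangle=0$. Define
$$P=\langle y_0\rangle,\qquad H=\langle|y_0-y_1|+|y_1-y_2|+|y_2-y_3|\rangle,$$
$$I=\langle1(a_0=2)\rangle,\qquad \Phi=qH+I/D,\qquad B=1+e^{\theta n}\Pr[y_{3n-1}=1].$$
All of these are finite, and
$$\Phi\le CH/D,\qquad \langle|b_0|\rangle\le B,\qquad\langle b_0\rangle\le2-B.$$
We use two events:

- $\mathsf V$, *isolation*: $y_{-3}=y_3\ne y_0$.
- $\mathsf G$, a *clean* state: the word $y_{-3}y_{-2}\cdots y_3$ changes value at most once, and $l_{-3}=l_{-2}=l_0=l_1=l_3=0$.

Proposition 1 rests on four lemmas.

**Lemma 1.** *Let $j$ be a free hub. From any state, and whatever its spine neighbors do, the time until $l_j=0$ has mean at most $C\log d_j$. The mean number of flips of $j$ until then is at most $C$. Moreover,*
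$$\langle\pi_0+\rho_0\rangle\le C\Phi,\qquad\langle1(l_0>0)\rangle\le C\Lambda\Phi,\tag{3}$$
$$\langle\pi_1+\rho_1\rangle\le CH/m,\qquad\langle1(l_1>0)\rangle\le CH(\log m)/m.\tag{4}$$

**Lemma 2.** *We have*
$$I\le C\Lambda qH,\qquad \Phi\le2qH,\qquad \langle1_{\mathsf G^c}\rangle=o(H),\qquad\langle|r_1|+|r_2|\rangle=o(\Lambda H),\tag{5}$$
$$I\le C\Big(qH+\langle1_{\mathsf V}1(l_0>0)\rangle+\Lambda\,|\langle\sigma_{-3}\sigma_0\gamma_0\rangle|\Big).\tag{6}$$

**Lemma 3.** *We have $\langle|y_0-y_1|\rangle\ge H/4$ and $\langle|r_0|\rangle\le C\Lambda H$. There is a number $\kappa\ge c_1\Lambda$, with $c_1>0$ absolute, such that*
$$\langle r_0\rangle=\kappa(1-e^{-\theta})P+o(\Lambda H)+O(\Lambda B).$$

**Lemma 4.** *We have $\Pr[y_{3n-1}=1]\le2e^{-\delta n}$. Every node $v$ in stars $3i,3i+1,3i+2$, $i\ge0$, satisfies $\Pr[y_v=1]\le C\delta^{-2}e^{-\delta i}$.*

Lemma 2 is proved in the Appendix, using only Lemma 1.

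**Proof of Lemma 1.** Write $d=d_j$ and $L=\lceil2\log_2d\rceil$. While $j$ does not flip, $l_j$ follows a thinning process $\tilde l_t$ in which each dissenting leaf survives each step with probability $1/2$. Realize the flips of $j$ by independent uniform variables $u_t\in[0,1]$, with a flip when $u_t\le\pi_j$.

Suppose first that $l_j\le3d/4$. No flip occurs for $L$ steps on the event
$$F=\{u_t>(1+\delta)(\tilde l_t+2)/d\ \text{ for }0\le t<L\}.$$
These thresholds are at most $4/5$, and $1-u\ge e^{-3u}$ on $[0,4/5]$. Jensen's inequality gives
$$\Pr[F]\ge\exp\big(-3(1+\delta)(3/2+2L/d)\big)\ge e^{-5}.\tag{7}$$
Also $\Pr[\tilde l_L>0]\le1/d$. If instead $l_j>3d/4$, then with probability at least $3/8$ the hub flips and at least half of the dissenting leaves keep their values. This makes $l_j\le3d/4$.

Hence an attempt lasting at most $L+1$ steps, and stopped after at most two flips, reaches $l_j=0$ with probability at least $c$. Repeating attempts proves the first two assertions.

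An *excursion* is a maximal time interval on which $l_j>0$. It starts exactly when $j$ flips while $l_j=0$, which has stationary probability
$$\iota_j\le q_j\Pr[a_j\ge1]+(2/d)\Pr[a_j=2].$$
Decomposing according to the last time at which $l_j=0$ gives
$$\mathbf E[X\,1(l_j>0)]=\mathbf E\Big[1(\text{an excursion starts})\sum_{t\text{ in that excursion}}X(y(t))\Big].\tag{8}$$
Therefore $\Pr[l_j>0]\le C\iota_j\log d$ and $\mathbf E\pi_j\le C\iota_j$. Finally, $\mathcal L\rho_j\le\pi_j-\rho_j/2$ gives $\mathbf E\rho_j\le2\mathbf E\pi_j$. Weighted summation yields (3) and (4). ∎

**Proof of Lemma 3.** The bound on $\langle|r_0|\rangle$ follows from (3) and (5). The rest takes three steps.

*Step 1: The three kinds of spine edge have nearly equal weight.* For $j=1,2$, identity (2) and (5) give $\langle\Delta y_j\rangle=\delta\langle r_j\rangle=o(H)$. Also, since $z_j\le Cm$,
$$\mathcal L[(y_0-y_3)z_j]=(y_0-y_3)\mathcal Lz_j+O\big(m(\pi_0+\pi_3)\big),$$
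so $\langle(y_0-y_3)\Delta y_j\rangle=o(H)$. On $\mathsf G$ the last integrand equals $|y_{j-1}-y_j|-|y_j-y_{j+1}|$. Since $\langle y_0-y_3\rangle=(1-e^{-\theta})P$, we conclude that, for $j=-1,0,1,2$,
$$\langle|y_j-y_{j+1}|\rangle=\tfrac13H+o(H),\qquad\langle y_j-y_{j+1}\rangle=\tfrac13(1-e^{-\theta})P+o(H).\tag{9}$$
The case $j=-1$ is a shift of $j=2$. In particular, $\langle|y_0-y_1|\rangle\ge H/4$.

At a free hub, on $\mathsf G$, we have
$$\sigma_{-3}\sigma_0\gamma_0=q\big(|y_0-y_1|-|y_{-1}-y_0|\big).$$
Off $\mathsf G$ the two sides differ by at most $Cq+\delta1(a_0=2)+\delta1(l_0>0)$. At a pinned hub they differ by at most $q|b_0|$. Thus (3), (5) and (9) imply
$$|\langle\sigma_{-3}\sigma_0\gamma_0\rangle|\le o(qH)+qB.\tag{10}$$

*Step 2: Excursions of a large hub.* We apply (8) to bounded functions $X$. Excursions that start outside $\mathsf G$ have weighted rate at most $q\langle1_{\mathsf G^c}\rangle+2I/D=o(qH)$. Their total contribution is $o(\Lambda qH)$.

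A clean state starts an excursion only if $a_0=1$, and then does so with probability $q$. In such a state $y_{-3}=y_{-2}\ne y_1=y_3$. Couple the excursion with a *frozen* excursion, in which these four hubs keep their values. Until one of the four flips, their leaves agree with them, so each flips with probability at most $C/m$ per step. By Lemma 1, this happens during the excursion with probability at most $C\Lambda/m$. The remaining duration of either excursion then has mean at most $C\Lambda$. For a bounded function of these four hubs, node $-1$ and star $0$, freezing therefore changes the expected sum in (8) by $O(\Lambda^2/m)=O(1)$.

Isolation never occurs in a frozen excursion. Hence $\langle1_{\mathsf V}1(l_0>0)\rangle=o(\Lambda qH)$, and (6) and (10) give
$$I\le o(\Lambda qH)+C\Lambda qB.\tag{11}$$

Let $\alpha_-$ and $\alpha_+$ be the mean numbers of times with $a_0=0$ in a frozen excursion whose initial dissenter is $-1$ and $1$, respectively. By the symmetry between $0$ and $1$, they do not depend on which value lies on the left. They belong to $[0,C\Lambda]$.

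Whenever $a_0=0$ in such an excursion, $\sigma_0=\sigma_1$. This constant sign equals the initial value of $y_{-1}-y_0$ in the first case and of $y_0-y_1$ in the second. Consequently,
$$\langle\sigma_01(a_0=0,\,l_0>0)\rangle=q\alpha_-\langle y_{-1}-y_0\rangle+q\alpha_+\langle y_0-y_1\rangle+o(\Lambda qH)+O(\Lambda qB).$$
The errors include the cost of adding unclean states and pinned hubs to the two brackets on the right. Combining this with (2), (9) and (11) gives the asserted formula, with $\kappa=(\alpha_-+\alpha_+)/6$.

*Step 3: $\alpha_-\ge c\Lambda$.* Immediately after the initial flip, all leaves dissent. With probability at least $1/2$, the hub flips back in the next step and leaves $l_0\in[D/4,3D/4]$. Now $y_0=y_1\ne y_{-2}$.

By (7), with probability at least $e^{-5}-o(1)$ the event $F$ occurs and $\tilde l_t>0$ for all $t\le\Lambda/2$. This event depends only on the randomness in star $0$. On it, node $-1$ has neighbors of both values, so each update gives it the value $y_0$ with probability at least $1/4$. Each such update produces $a_0=0$. Hence $\alpha_-\ge c\Lambda$. ∎

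**Proof of Lemma 4.** For an integer $R\ge1$ with $\theta R\le1$, put
$$\phi_j=\Big(1-\frac{|j|}{3R}\Big)^+,\qquad M=\sum_j\phi_jz_j\in[0,9R/q].$$
Summation by parts in (2) gives
$$\mathcal LM=\frac{y_{-3R}-2y_0+y_{3R}}{3R}+\sum_j\phi_j(b_j-\delta r_j).\tag{12}$$
By Lemmas 2 and 3, $\langle|\mathcal LM|\rangle\le C(P/R+R\delta\Lambda H+RB)$.

Let $\mathcal V$ be the conditional variance of the next value of $M$. Since $\mathcal L(M^2)\ge2M\mathcal LM+\mathcal V$, stationarity gives
$$\langle\mathcal V\rangle\le(18R/q)\langle|\mathcal LM|\rangle.$$
On the other hand, the nodes update independently. By (1), each free large hub $j$ with $y_j\ne y_{j+1}$ contributes at least $\phi_j^2/(2q)$ to $\mathcal V$. Hence $\langle\mathcal V\rangle\ge(cR/q)(H/4-1)$, where the $1$ accounts for the pinned left end. It follows that
$$H\le C(P/R+R\delta\Lambda H+RB).$$
Take $R=\lfloor c_2/(\delta\Lambda)\rfloor$, with $c_2\le1$ a small absolute constant. This is admissible because $\delta\Lambda=o(1)$. Absorbing the middle term gives the energy inequality
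$$\delta\Lambda H\le C\big((\delta\Lambda)^2P+B\big).\tag{13}$$

Now use (12) with $R=1$. Stationarity and (5) give
$$0=\tfrac13(e^\theta+e^{-\theta}-2)P+\langle b_0\rangle-\delta\langle r_0\rangle+o(\delta\Lambda H).$$
By Lemma 3 and (13),
$$B\le2+\theta^2P-\tfrac12c_1\delta\Lambda\theta P+o\big((\delta\Lambda)^2P+B\big).$$
Choose $c_0=\min(1,c_1/6)$. Then $B+2\theta^2P\le2+o(\theta^2P+B)$. For large $D$ we obtain
$$B+\theta^2P\le3,\qquad\theta\ge\delta.$$
The first assertion follows from the definition of $B$.

By (13), $P+H\le C\delta^{-2}$. Each of $\mathbf Ey_{3i}$, $\mathbf Ey_{3i+1}$, $\mathbf Ey_{3i+2}$ is at most $(P+H)e^{-\theta i}$. In stationarity a leaf has the same mean as its hub. This proves the second assertion. ∎

**Proof of Proposition 1.** Let $\tilde y$ be the pinned chain started from $\mathbf o$, and let $\tau_n$ be the first time at which $\tilde y_{3n-1}=1$. By monotonicity, $\tilde y$ stays below a stationary copy. Lemma 4 and a union bound give
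$$\Pr[\tau_n\le t]\le2te^{-\delta n}.\tag{14}$$
Consider the copy of $T_n$ in $W_n$ that starts at $0$, driven by the same noise as $\tilde y$. Its star $3n$ cannot change while node $3n-1$ is $0$. By induction, the copy stays below $\tilde y$ up to time $\tau_n$. Thus (14) bounds the probability of agreement on $1$ by time $t$. The other copy bounds agreement on $0$ in the same way.

Since $\delta\ge1-\eta$, the tail bound in i) follows. Summing it gives $\mathbf E\tau\ge e^{(1-\eta)n}/8$, and $n\ge N/(4D)$.

For ii), a node with $d_j=D$ and only one dissenter flips with probability zero. By induction, the stars $j\ge3$ in both copies never change.

For iii), fix $t$ and make the same comparison with $n>t$, so that $\tau_n>t$. By Lemma 4, a node in stars $3i,3i+1,3i+2$ of either half differs at time $t$ from its initial value with probability at most $C\delta^{-2}e^{-\delta i}$. The transition rule is local, so every weak limit of the time-averaged laws is stationary. Such a limit satisfies the same summable bound, and the Borel–Cantelli lemma applies. ∎

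### B. Model with an arbitrary graph

A standard exponential potential shows that the lower bound has the right form.

**Proposition 2.** *Consider any connected graph with $N\ge2$ nodes and neighborhood sizes at most $D$, and any initial state. If $1-2/D<\eta\le1$, then $\mathbf E\tau\le(2/q)^{DN}$. If $1-1/D\le\eta\le1$, then*
$$\mathbf E\tau\le C_DN^2e^{C_D(1-\eta)N},$$
*where $C_D$ depends only on $D$.*

**Remark 2.** Fix $D\ge D_0$ and let $\eta\in[1-1/D,1]$ depend on $N$. Along the sizes of the trees $W_n$, the worst expected agreement time is polynomial exactly when $1-\eta=O((\log N)/N)$. The criterion is the same for caterpillars as for all connected graphs with neighborhood sizes at most $D$.

**Proof of Proposition 2.** Let $k_i=\sum_{j\in N_i}y_j$ and $Q=\sum_id_iy_i=\sum_ik_i\in[0,DN]$. The increment of $Q$ is the sum of the conditionally independent variables $X_i=d_iy_i(t+1)-k_i$.

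If $N_i$ is unanimous, then $X_i=0$. Otherwise (1) gives
$$1\le|X_i|\le D,\qquad\Pr[X_i\ge1]\ge q,\qquad|\mathbf EX_i|\le\delta D/2.$$
Before agreement, some neighborhood is not unanimous. If $\mathbf Ee^{\lambda X_i}\ge1+\varepsilon$ for every such neighborhood, with $\lambda>0$, then $\mathcal Le^{\lambda Q}\ge\varepsilon$. Optional stopping gives $\mathbf E\tau\le e^{\lambda DN}/\varepsilon$.

The choice $\lambda=\ln(2/q)$, $\varepsilon=1$ proves the first bound. It also proves the second when $\delta>1/(6D^2)$, because $\eta\ge1-1/D$ implies $q\ge1/(2D)$ and $\delta\le2(1-\eta)$.

If $\delta\le1/(6D^2)$, take $\lambda=3D\delta+1/(2DN)\le1/D$. The inequality $e^u\ge1+u+u^2/3$ on $[-1,1]$ permits $\varepsilon=\lambda^2/6$. Hence $\mathbf E\tau\le40D^2N^2e^{3D^2\delta N}$. ∎

### C. Model with a leader

A *leader* is a node whose value is held fixed. The two ends of the spine of $T_n$ have the same degree, but they have very different influence.

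**Proposition 3.** *Let $D\ge D_0$ and $1-2/D<\eta<1$. There is a constant $K=K(D,\eta)$ such that the following holds on every $T_n$, $1\le n<\infty$.*

*i) If node $0$ is the leader and all other nodes start with the opposite value, then $\Pr[\tau\le t]\le2te^{-(1-\eta)n}$.*

*ii) If node $3n$ is the leader, then $\mathbf E\tau\le Kn$ from every initial state.*

*iii) Suppose that there is no leader and that the last $3k$ stars start with a common value, where $1\le k\le n$. Then the system agrees on that value with probability at least $1-Ke^{-(1-\eta)k/2}$, whatever the other initial values are.*

**Remark 3.** At $\eta=1$ the function $Q$ is a martingale, so the last $3k$ stars prevail against all the others with probability only $O(k/n)$. For each $\eta\in(1-2/D,1)$, a number of agents independent of $n$ decides the outcome with probability as close to one as desired.

Let $\mathcal C_i$ be the set of states of $T_n$ that vanish on all stars $j>3i$. Thus $\mathcal C_{-1}$ contains only the zero state. Below, $K$ may increase from line to line.

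**Lemma 5.** *Hold star $3n$ at $0$. For $0\le i<n$, the mean time to reach $\mathcal C_{i-1}$ from any state of $\mathcal C_i$ is at most $K$.*

**Proof of Lemma 5.** Call a noise value *low* if it is below $-(1-2/D)$, which has probability $q$. An updating node with low noise and a $0$ in its neighborhood becomes $0$. Suppose that all stars beyond $j$ are $0$. Two steps of low noise on stars $j$ and $j+1$ then *erase* star $j$, that is, make it $0$ as well. This has probability at least $q^{4D}$.

By Lemma 4, there is $i_0=i_0(D,\eta)$ such that a stationary pinned chain of any length vanishes beyond star $3i_0$ with probability at least $1/2$. At most $3i_0$ erasures then lead to $\mathbf o$. So $\mathbf o$ has stationary probability at least $1/K$, and its mean return time is at most $K$.

The system started in $\mathcal C_i$ stays below the pinned chain of length $n-i$, shifted by $3i$ and started from $\mathbf o$. Whenever that chain is at $\mathbf o$, the system is in $\mathcal C_i$. With probability at least $q^{12D}$, the next six steps then erase enough stars to reach $\mathcal C_{i-1}$. Make one such trial at every sixth visit to $\mathbf o$. Wald's identity bounds the mean time to success by $6Kq^{-12D}$. ∎

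**Proof of Proposition 3.** Part i) follows from (14) and the comparison used for Proposition 1.

For ii), let the leader have value $0$. Its leaves influence no updating node, and they permanently adopt $0$ in bounded mean time. We may therefore treat its whole star as pinned. From any state, two erasures lead to $\mathcal C_{n-1}$, so this set is reached in mean time at most $K$. Now apply Lemma 5 $n$ times.

For iii), let the common value be $0$. The system coincides with the one in which star $3n$ is pinned, as long as node $3n-1$ remains $0$. Consider, in the latter system, the passage from $\mathcal C_{n-h}$ to $\mathcal C_{n-h-1}$, where $k\le h\le n$. By Lemma 5, Markov's inequality and (14), node $3n-1$ takes the value $1$ during this passage with probability at most
$$K/t+2te^{-\delta h}$$
for every integer $t\ge1$. Choose $t=\lceil e^{\delta h/2}\rceil$ and sum over $h\ge k$. The total is at most $Ke^{-\delta k/2}$. Outside this event, both systems reach the zero state. ∎

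## IV. Conclusions and future work

For all large $D$, the agreement theorem of [1] admits no subexponential time bound at any fixed noise level in its range other than $\eta=1$, even on caterpillars. Near that level, these trees attain the largest possible order $(1-\eta)N$ of the exponent. On the infinite caterpillar $W_\infty$, the two values coexist in a stationary state throughout $1-2/D<\eta<1$.

We have not computed $D_0$, and the proof would give a very large value. The dependence on $D$ in the exponents of Propositions 1 and 2 does not match. It remains open whether trees of maximum degree three can be exponentially slow for every $\eta\in(1/2,1)$.

## Appendix: Proof of Lemma 2

Say that there is a *bubble* on $[0,3]$ if $y_0=y_3$ and at least one of $y_1,y_2$ differs from this value. Put $U=\langle1(\text{bubble on }[0,3])\rangle$ and $V=\langle1_{\mathsf V}\rangle$. If the spine values are constant on neither $[-3,0]$ nor $[0,3]$, then one of these intervals carries a bubble or $\mathsf V$ occurs.

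For a large hub $j$, let $S\in[1,3]$ be the maximum possible value of $s_j$. Put $f_j=s_j/S$ and $\mu_j=\mathcal Lf_j=\sigma_j\gamma_j/S$. Write $\bar f=1-f$ and $\bar y=1-y$. By the definitions and (3),
$$|f_j-y_j|\le3\rho_j,\qquad|\mu_j|\le C/D,\qquad\langle|\mu_0|\rangle\le C\Phi.\tag{15}$$
We repeatedly use the fact that distinct stars update independently given the current state.

*Step 1: Two dissenters at node $2$.* Suppose that nodes $1$ and $3$ do not flip. Then $a_2=2$ can hold after the step only if it held before and node $2$ kept its value, which has conditional probability at most $1/3$. Stationarity, (3) and (4) give
$$\langle1(a_2=2)\rangle\le\tfrac32\langle\pi_1+\pi_3\rangle\le CH/m.\tag{16}$$

*Step 2: Isolation.* The event $\mathsf V$ occurs only at free hubs. From such a state, with probability at least $(q_1q_2)^2\ge c/m^2$, nodes $\pm2$ take the value $y_3$ in the first step and nodes $\pm1$ take it in the second. Then $a_0=2$, unless hub $0$ has flipped in the meantime. Hence
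$$V\le Cm^2(I+\Phi).\tag{17}$$

*Step 3: Bubbles.* Put $Z=z_1+z_2\le Cm$. By (2),
$$\mathcal LZ=y_0+y_3-y_1-y_2-\delta(r_1+r_2),$$
where the last term is $O(\delta m)=o(1)$. Independence gives
$$\mathcal L(\bar f_0\bar f_3Z)=(\bar f_0-\mu_0)(\bar f_3-\mu_3)(Z+\mathcal LZ)-\bar f_0\bar f_3Z.$$
Expand this expression and replace $f$ by $y$, using (3), (15) and $m/D=o(1)$. We obtain
$$-\langle\bar y_0\bar y_3\mathcal LZ\rangle=-\langle\mu_0\bar y_3Z\rangle-\langle\mu_3\bar y_0Z\rangle+O(\Phi).\tag{18}$$
Suppose that $y_0=y_3=0$. If there is a bubble, then $\mathcal LZ\le-1/2$. If not, then $\mathcal LZ=-\delta r_1\le0$. So the left side of (18) is at least half the weight of bubbles with ends $0$.

We next bound $-\langle\mu_0\bar y_3Z\rangle$ from above. States with $a_0=0$ contribute at most $C\delta m\langle1(l_0>0)\rangle\le C\Phi$. If $a_0\ge1$, a positive contribution requires $y_0=1$ and $y_3=0$. There are two cases.

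- If $y_{-1}=0$, both intervals adjacent to hub $0$ are nonconstant. These states contribute at most $C(m/D)(U+V)$.
- Otherwise $a_0=1$ and $y_1=0$. Then $|\mu_0|\le q$ and $Z\le C(1+m\rho_1)$. By (4), these states contribute at most $CqH$.

For $-\langle\mu_3\bar y_0Z\rangle$, the states with $a_3=0$ and those with $y_4=0$ are handled in the same way. The remaining positive contribution has $y_0=0$, $y_3=1$, $a_3=1$ and $y_2=0$. There $|\mu_3|\le q$ and
$$Z\le Cm(y_1+\rho_1)=Cm\big(1(a_2=2)+\rho_1\big).$$
By (4) and (16), this contributes at most $CqH$.

The pinned values played no role in this step, so it also applies with $0$ and $1$ exchanged. Therefore $U\le C\Phi+C(m/D)(U+V)$. Together with (17), this gives
$$U\le CqH+o(I).\tag{19}$$

*Step 4: Two dissenters at a large hub.* Independence gives
$$\mathcal L(f_0\bar f_3+\bar f_0f_3)=\mu_0(1-2f_3)+\mu_3(1-2f_0)-2\mu_0\mu_3.$$
By (3) and (15), $\langle\mu_0\sigma_3\rangle+\langle\mu_3\sigma_0\rangle=O(\Phi/D)$. The second bracket equals $e^{-\theta}\langle\mu_0\sigma_{-3}\rangle$. Set $\Gamma=|\langle\sigma_{-3}\sigma_0\gamma_0\rangle|$ and $\mathsf A=\{y_{-3}=y_0=y_3\}$. Since $\sigma_0(\sigma_{-3}+\sigma_3)=2(1_{\mathsf A}-1_{\mathsf V})$, we get
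$$\langle\gamma_01_{\mathsf V}\rangle\le\langle\gamma_01_{\mathsf A}\rangle+C\Phi/D+C\theta\Gamma.$$
On $\mathsf A$, the inequality $\gamma_0>0$ forces an adjacent bubble. Hence $\langle\gamma_01_{\mathsf A}\rangle\le CU/D$. Also, since $q+\delta/2\ge1/D$,
$$\gamma_0\ge\frac1D\,1(a_0=2)-\frac\delta2\,1(l_0>0).$$
Finally, $a_0=2$ outside $\mathsf V$ forces an adjacent bubble. Multiplying by $D$ and using $D\theta\le3\Lambda$, we obtain
$$I\le C\big(U+\Phi+\langle1_{\mathsf V}1(l_0>0)\rangle+\Lambda\Gamma\big).$$
Substitute (19) and $\Phi=qH+I/D$, and absorb the $o(I)$ terms. This proves (6).

*Step 5: Conclusion.* By (3) and (15), the last two terms in (6) are at most $C\Lambda\Phi$. Absorbing $C\Lambda I/D$ gives $I\le C\Lambda qH$, and hence $\Phi\le2qH$. Now (17) and (19) give $U+V\le Cm^2\Lambda qH\le H/m$.

If the word $y_{-3}\cdots y_3$ changes value at least twice, then there is a bubble, or $\mathsf V$ occurs, or $a_{-1}=2$, or $a_2=2$. Together with (3), (4) and (16), this yields
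$$\langle1_{\mathsf G^c}\rangle\le CH(\log m)/m=o(H).$$
Both $r_1$ and $r_2$ vanish on $\mathsf G$ and are $O(m)$. Therefore $\langle|r_1|+|r_2|\rangle\le CH\log m=o(\Lambda H)$, which completes (5). ∎

## References

[1] J. Liu, V. Yadav, H. Sehgal, J. M. Olson, H. Liu, and N. Elia, "Phase transitions on fixed connected graphs and random graphs in the presence of noise," arXiv:0808.3230, 2008.

[2] Y. Hassin and D. Peleg, "Distributed probabilistic polling and applications to proportionate agreement," *Information and Computation*, vol. 171, 2001.

[3] N. Berger, C. Kenyon, E. Mossel, and Y. Peres, "Glauber dynamics on trees and hyperbolic graphs," *Probability Theory and Related Fields*, vol. 131, 2005.

[4] A. Montanari and A. Saberi, "Convergence to equilibrium in local interaction games and Ising models," arXiv:0812.0198, 2008.

[5] E. Mossel, "Consensus times for monotone aggregation dynamics," arXiv:2609.04468, 2026.

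[6] N. Shimizu and T. Shiraga, "Phase transitions of Best-of-two and Best-of-three on stochastic block models," *Random Structures & Algorithms*, vol. 59, 2021.

[7] C. Cooper, M. Dyer, A. Frieze, and N. Rivera, "Discordant voting processes on finite graphs," *SIAM Journal on Discrete Mathematics*, vol. 32, 2018.

[8] A. L. Toom, "Stable and attractive trajectories in multicomponent systems," in *Multicomponent Random Systems*, Dekker, 1980.

[9] C. Stahl, E. Lake, and V. Khemani, "Brownian ratchets and pumps universally simulate many-body active dynamics," arXiv:2607.01231, 2026.

[10] P. Lammers and F. Toninelli, "Non-reversible stationary states for majority voter and Ising dynamics on trees," arXiv:2211.01033, 2022.

[11] A. Chowdhury, "Protected domains and cooperative invasion on weighted networks," arXiv:2609.10463, 2026.

[12] E. Berger, "Dynamic monopolies of constant size," *Journal of Combinatorial Theory, Series B*, vol. 83, 2001.

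[13] J. T. Cox and R. Durrett, "Hybrid zones and voter model interfaces," *Bernoulli*, vol. 1, 1995.
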